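\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}

\title{A Tight Analysis of AdaGrad with Weighted Aggregation and Momentum under Heavy-Tailed Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
AdaUSM combines a weighted AdaGrad learning rate with heavy ball or Nesterov momentum. Its known convergence theorem needs stochastic gradients with a bounded second moment. We analyze the unchanged algorithm, for arbitrary non-decreasing weights, when gradients are unbounded and the noise has only a finite $p$-th moment, $1<p\le2$. (1) With suitable weights and offset, the average squared gradient norm is $\cO(T^{-(2p-2)/(3p-2)}\log^5(T/\delta))$ with probability $1-\delta$. This is the guarantee of clipped SGD, obtained without clipping. For $p=2$ it replaces the factor $\delta^{-1/2}$ in recent bounds for Adam by a power of a logarithm. (2) For polynomial and exponential weights, we determine the worst-case rate up to logarithms as a function of the memory of the weights and of the offset. In particular, the rate $T^{-(3p-4)/(4p)}$ for the gradient norm of AdaGrad is tight, and there is no uniform convergence for $p<4/3$. This answers a question of Liu. (3) Under the original assumptions, the dependence on the total weight $A_T$ improves from $\log A_T$ to $\min\{\log A_T,\ \log T\sqrt{\log A_T}\}$.
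\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{his} paper is concerned with finding approximate stationary points of
\begin{equation}\label{problem}
\min_{x\in\mathbb{R}^d} f(x),
\end{equation}
where $f$ may be non-convex, $\nabla f$ is $L$-Lipschitz, and $f^*=\inf f>-\infty$. At the iterate $x_t$ an algorithm sees only an unbiased estimate $g_t$ of $\nabla f(x_t)$.

Stochastic gradient descent (SGD) moves along $-g_t$ with a prescribed learning rate. AdaGrad \cite{duchi,mcmahan} divides each coordinate of $g_t$ by $\epsilon+(\sum_{i\le t}g_i^2)^{1/2}$ instead. Shen \textit{et al.} \cite{shen} inserted non-decreasing weights $a_i$ into this sum and added a momentum step that interpolates between the heavy ball and Nesterov schemes. For the resulting method, AdaUSM, and a uniformly random index $\tau\le T$, they proved
\begin{equation}\label{old}
\big(\E\norm{\nabla f(x_\tau)}^{4/3}\big)^{3/2}=\cO\big(\log A_T/\sqrt T\big),\qquad A_T=\textstyle\sum_{t\le T}a_t,
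\end{equation}
provided that $g_t$ has a bounded second moment.

This result leaves two things unexplained. First, its assumption excludes unbounded gradients, as well as the heavy-tailed noise observed in training attention models \cite{zhang}. Second, the bound is smallest for constant weights, so it gives no reason to use weights at all. The two issues are connected. With constant weights, one large sample keeps the learning rate small for the rest of the run. This is why AdaGrad behaves poorly at high confidence levels, and the usual remedy is to clip the gradients \cite{chezhegov}. Growing weights, on the other hand, forget such a sample. We therefore ask: \emph{Can weighted aggregation replace clipping, and what is the true rate of AdaUSM as a function of its weights?}

Both answers are expressed through the memory $W=\max_{t\le T}A_t/a_t$. The paper makes three contributions.
\begin{itemize}
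\item We prove bounds in expectation and in high probability for all non-decreasing weights, all admissible parameters, and all tail indices $p\in(1,2]$, with no bound on the gradients (Theorem~\ref{main}). They sharpen Eq.~\eqref{old} in its own setting (Corollary~\ref{cor-old}).
\item When $W$ and $\epsilon$ are both of order $T^{p/(3p-2)}$, AdaUSM attains the rate of clipped SGD with polylogarithmic dependence on the failure probability $\delta$ (Corollary~\ref{cor-tuned}). To our knowledge, no such guarantee was available for an unclipped method of AdaGrad or Adam type, even when $p=2$.
\item We prove a lower bound that matches the upper bound, up to logarithms, for all polynomial and exponential weights and a whole range of offsets (Theorem~\ref{exact}). Constant weights give the worst-case rate of AdaGrad (Corollary~\ref{cor-adagrad}).
\end{itemize}

{\bf Related Works.}\quad
For finite variance, the non-convex theory of AdaGrad was developed in \cite{ward,faw,wang,attia}, and momentum and moving averages were treated in \cite{zou,defossez}. Hong and Lin \cite{hong} obtained polylogarithmic dependence on $1/\delta$ for AdaGrad with momentum under almost sure or sub-Gaussian noise bounds. With finite variance alone, Chezhegov \textit{et al.} \cite{chezhegov} gave examples where this dependence is polynomial. Jin, Liang and Zou \cite{jinliang} proved a bound with the factor $\delta^{-1/2}$ for Adam, and this factor is sharp for $\beta_2=1-1/T$ \cite{jincheng}.

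For $p<2$, the optimal dimension-free rate for the gradient norm is $T^{-(p-1)/(3p-2)}$ \cite{zhang}, and clipped SGD attains it with high probability \cite{nguyen}. Liu \cite{liu} proved the rate $T^{-(3p-4)/(4p)}$ for AdaGrad, gave a smaller lower bound, and asked whether either is tight. Jin \textit{et al.} \cite{jinzhou} found the sharp expected rate of Adam with $\beta_2=1-1/T$, which has a threshold at $p=6/5$. Jiang \cite{jiang} found the same threshold for AdaGrad on a fixed problem with i.i.d.\ additive noise, where constants may depend on the noise distribution. Kim and Fan \cite{kim} showed that a suitably tuned Adam attains the exponent $(p-1)/(3p-2)$ for the expected gradient norm (see their Proposition C.1 for $d=1$). Thus the observation that tuning restores the optimal exponent is theirs. What Corollary~\ref{cor-tuned} adds is the high-probability bound for the average \emph{squared} norm. Table~\ref{tab} summarizes these results.

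\begin{table}[ht]
\caption{Rates on the scale of the squared gradient norm, with logarithms of $T$ and $1/\delta$ omitted. ``E'' is a bound on a moment of $\norm{\nabla f(x_\tau)}$. ``HP'' is a bound on the average squared norm with probability $1-\delta$.}
\label{tab}
\centering
\begin{tabular}{llcl}
\hline
Algorithm & Assumption & Type & Rate\\
\hline
AdaUSM \cite{shen} & $p=2$, bounded gradients & E & $\log A_T/\sqrt T$\\
AdaGrad with momentum \cite{hong} & sub-Gaussian noise & HP & $T^{-1/2}$\\
Adam \cite{jinliang,jincheng} & $p=2$ & HP & $(\delta T)^{-1/2}$\\
AdaGrad \cite{liu} & $4/3<p\le2$ & E & $T^{2/p-3/2}$, upper bound\\
Adam, $\beta_2=1-1/T$ \cite{jinzhou} & $6/5<p\le2$ & E & $T^{1/p-1}+T^{3/p-5/2}$, tight\\
Tuned Adam \cite{kim} & $1<p\le2$ & E & $T^{-(2p-2)/(3p-2)}$\\
Clipped SGD \cite{nguyen} & $1<p\le2$ & HP & $T^{-(2p-2)/(3p-2)}$\\
\hline
AdaUSM, Theorem~\ref{exact} & $1<p\le2$ & E & Eq.~\eqref{rate}, tight\\
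AdaUSM, Corollary~\ref{cor-tuned} & $1<p\le2$ & HP & $T^{-(2p-2)/(3p-2)}$\\
\hline
\end{tabular}
\end{table}

\section{Preliminaries}
\paragraph{Notations}
The horizon is $T\ge2$, the point $x_1$ is deterministic, and $\Delta$ is an upper bound on $f(x_1)-f^*$. The index $\tau$ is uniform on $\{1,\dots,T\}$ and independent of the run. We write $\E_t$ for the expectation given the history before $g_t$ is drawn, and set $h_t=\nabla f(x_t)$ and $\xi_t=g_t-h_t$. Products, quotients and square roots of vectors act on each coordinate, $v_{t,k}$ is coordinate $k$ of $v_t$, and $\norm{\cdot}$ is the Euclidean norm.

The symbol $\lesssim$ hides only an absolute constant. Constants in $\cO(\cdot)$ may depend on $p,d,L,\Delta,\sigma,\eta,\mu,\lambda$, and on $\epsilon$ when $\epsilon$ is declared fixed. They never depend on $T$, $\delta$ or the weights.

\paragraph{Assumptions}
For some $p\in(1,2]$ and $\sigma>0$, and for all $t$:
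\begin{itemize}
\item[(\textbf{A1})] $\E_t\,\xi_t=0$;
\item[(\textbf{A2})] $\E_t\norm{\xi_t}^p\le\sigma^p$.
\end{itemize}
Given (\textbf{A1}), the condition $\E_t\norm{g_t}^2\le\sigma^2$ of \cite{shen} implies (\textbf{A2}) with $p=2$. It also forces $\norm{h_t}\le\sigma$, which we do not require.

\section{Weighted AdaGrad with Unified Momentum under Heavy Tails}

\subsection{The AdaUSM Algorithm}
Algorithm~\ref{alg} is the method of \cite{shen}. The values $\lambda=0$ and $\lambda=1$ give heavy ball and Nesterov momentum. Rescaling all weights does not change the iterates, so we normalize $a_1=1$.

\begin{algorithm}[ht]
\caption{AdaUSM \cite{shen}}\label{alg}
\begin{algorithmic}[1]
\STATE {\bf Input:} $x_1$; $\eta,\epsilon>0$; $\mu\in[0,1)$; $\lambda\in[0,1/(1-\mu)]$; weights $1=a_1\le a_2\le\cdots$. Set $m_0=v_0=0$, $A_0=0$.
\FOR{$t=1,\dots,T$}
\STATE Draw $g_t$, and set $v_t=v_{t-1}+a_tg_t^2$, \ $A_t=A_{t-1}+a_t$, \ $\bar a_t=A_t/t$;
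\STATE $u_t=g_t/(\epsilon+\sqrt{v_t/\bar a_t})$, \ $m_t=\mu m_{t-1}-\eta u_t$;
\STATE $x_{t+1}=x_t+m_t+\lambda\mu(m_t-m_{t-1})$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{The Memory of the Weights}
Define
\[
W_t=\frac{A_t}{a_t},\qquad \theta_t=\frac1{W_t},\qquad r_t=\frac{a_t}{\bar a_t}=\frac t{W_t},\qquad W=\max_{t\le T}W_t,\qquad K=\max_{i\le t\le T}\frac{r_i}{r_t}.
\]
Samples that are at least $n$ steps old carry at most a fraction $e^{-n/W}$ of the total weight, so we call $W$ the \emph{memory}. The number $K$ measures how irregular the weights are.

We call the weights \emph{standard} if $a_t=t^\alpha$ with $\alpha\ge0$, or $a_t=\beta^{1-t}$ with $0<\beta<1$. Here $\alpha$ and $\beta$ may depend on $T$. Standard weights have $K\le2$. Their memory is of order $1+T/(1+\alpha)$ in the first case, and equals $(1-\beta^T)/(1-\beta)$ in the second (Lemma~\ref{lem-weights}).

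\subsection{Convergence Results}
For $\delta\in(0,1]$ put
\begin{gather*}
\gamma=\frac{\eta}{1-\mu},\qquad \Gamma=\sigma+\sqrt{L\Delta}+L\gamma\sqrt d,\qquad \ell=\log\frac{edT(1+\Gamma/\epsilon)}{\delta},\\
Q=d\big(\ell+\min\{T,\log A_T\}\big),\qquad U=\min\{Q,d\ell^2\},\qquad S=\sigma T^{\frac1p-\frac12}Q^{1-\frac1p}.
\end{gather*}
All our upper bounds are built from two quantities:
\[
\cD=\frac\Delta\gamma+\frac{L\gamma U}{1-\mu}+\min\Big\{S\sqrt U,\ \frac{S^2}{\epsilon}\Big\},\qquad
\cB=\epsilon+\sigma\sqrt T\,W^{\frac1p-\frac12}.
\]
The first bounds the sum of the preconditioned squared gradients. The second bounds the typical contribution of the offset and the noise to the denominator of $u_t$.

\begin{theorem}\label{main}
Run AdaUSM with any non-decreasing weights under (\textbf{A1})--(\textbf{A2}).

(i) Take $\delta=1$ and let $\bar G^2=\max_{t\le T}\E\norm{\nabla f(x_t)}^2$. Then $\bar G^2\lesssim L\gamma\cD$, and
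\[
\big(\E\norm{\nabla f(x_\tau)}\big)^2\lesssim\frac{\cD(\cB+K\cD)}T,\qquad
\Big(\E\norm{\nabla f(x_\tau)}^{\frac{2p}{p+1}}\Big)^{\frac{p+1}p}\lesssim\frac{\cD(\cB+\bar G\sqrt T)}T .
\]

(ii) For every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\frac1T\sum_{t=1}^T\norm{\nabla f(x_t)}^2\lesssim\frac{\ell\cD}T\Big[\cB+\sqrt{L\gamma\ell\cD T}+\frac{(L\gamma W\ell)^2}{(1-\mu)^2\epsilon}\Big].
\]

(iii) If $T\ge24W\log(4/\delta)$, then with probability at least $1-\delta$, at least half of the indices $t\le T$ satisfy
\[
\norm{\nabla f(x_t)}^2\lesssim\frac{\ell\cD(\cB+K\ell\cD)}T .
\]
\end{theorem}

We first return to the setting of Eq.~\eqref{old}.

\begin{corollary}\label{cor-old}
Assume (\textbf{A1}) and $\E_t\norm{g_t}^2\le\sigma^2$, and fix $\epsilon$. For all non-decreasing weights,
\[
\big(\E\norm{\nabla f(x_\tau)}^{4/3}\big)^{3/2}=\cO\Big(\frac{\min\{\log A_T,\ \log T\sqrt{\log A_T}\}}{\sqrt T}\Big).
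\]
\end{corollary}

\begin{remark}
The sufficient condition $\log A_T=o(\sqrt T)$ of \cite{shen} is thus relaxed to $\log A_T=o(T/\log^2T)$. A square-root dependence of this kind is known for Adam with regular decay factors \cite{zou,defossez}. Here monotonicity of the weights is enough.
\end{remark}

The next corollary shows that the weights can take over the role of clipping.

\begin{corollary}\label{cor-tuned}
Assume (\textbf{A1})--(\textbf{A2}) and let $\eta,\mu,\lambda$ be arbitrary. Set $\epsilon=T^{p/(3p-2)}$. Use either $a_t=t^\alpha$ with $1+\alpha=T/\epsilon$, or $a_t=\beta^{1-t}$ with $1-\beta=1/\epsilon$. Then for every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\frac1T\sum_{t=1}^T\norm{\nabla f(x_t)}^2=\cO\Big(T^{-\frac{2p-2}{3p-2}}\log^5\frac T\delta\Big).
\]
Consequently $\E\norm{\nabla f(x_\tau)}^2=\cO(T^{-(2p-2)/(3p-2)}\log^5T)$.
\end{corollary}

\begin{remark}
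These parameters depend on $T$ and $p$, but not on $\delta$, $L$, $\Delta$ or $\sigma$. The exponent is that of clipped SGD \cite{nguyen}. Unlike the constant there, ours depends polynomially on $d$, as does the constant in Eq.~\eqref{old}.
\end{remark}

If it suffices that half of the iterates are nearly stationary, then neither $T$ nor $p$ has to be known.

\begin{corollary}\label{cor-median}
Assume (\textbf{A1})--(\textbf{A2}), fix $\epsilon$, and use $a_t=t^\alpha$ with $1+\alpha=48\log(4/\delta)$. For each $T\ge1+\alpha$, with probability at least $1-\delta$, at least half of the indices $t\le T$ satisfy $\norm{\nabla f(x_t)}^2=\cO(T^{2/p-3/2}\log^7(T/\delta))$.
\end{corollary}

\subsection{Tightness of the Rate}
Let $\bar\epsilon=\sqrt T\,W^{1/p-1/2}$. This is the order of the noise term in $\cB$, so offsets beyond $\bar\epsilon$ dominate that term. For offsets up to $\bar\epsilon$, the rate of AdaUSM is
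\begin{equation}\label{rate}
\cR=\frac{W^{\frac1p-\frac12}}{\sqrt T}+\min\Big\{W^{\frac2p-\frac32},\ \frac{\sqrt T}{\epsilon}\,W^{\frac3p-\frac52}\Big\}.
\end{equation}

\begin{theorem}\label{exact}
Fix $p\in(1,2]$, $d\ge2$, $L,\Delta,\sigma,\eta>0$, and admissible $\mu,\lambda$. There are constants $c,T_0>0$ such that the following holds for all $T\ge T_0$, all standard weights, and all $\epsilon\in[1/T,\bar\epsilon]$.

(i) Every problem satisfying (\textbf{A1})--(\textbf{A2}) has $(\E\norm{\nabla f(x_\tau)})^2=\cO(\cR\log^4T)$.

(ii) There are an $L$-smooth $f$ with $f(x_1)-f^*\le\Delta$ and an oracle satisfying (\textbf{A1})--(\textbf{A2}) such that, with probability at least $1/2$,
\[
\min_{T/2\le t\le T}\norm{\nabla f(x_t)}^2\ge c\min\{1,\ \cR/\log^5T\}.
\]
In particular, $(\E\norm{\nabla f(x_\tau)})^2\ge\frac c{16}\min\{1,\cR/\log^5T\}$.
\end{theorem}

For fixed $\alpha$ and $\epsilon$, the memory is of order $T$, and $\cR$ is of order $T^{2/p-3/2}$. This gives the following answer to the question in \cite[Section 5]{liu}.

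\begin{corollary}\label{cor-adagrad}
Let $d\ge2$. Consider AdaGrad, or AdaUSM with $a_t=t^\alpha$, with all parameters fixed. For $4/3\le p\le2$, the worst case of $\E\norm{\nabla f(x_\tau)}$ is $T^{-(3p-4)/(4p)}$ up to logarithmic factors. For $1<p<4/3$, it stays bounded away from zero as $T\to\infty$.
\end{corollary}

\begin{remark}
The hard problem depends on $T$, so there is no conflict with the fixed-problem threshold $6/5$ of \cite{jiang}. Theorem~\ref{exact} also shows that both ingredients of Corollary~\ref{cor-tuned} are needed when $p<2$. If $W$ is of order $T$, the first term of $\cR$ is of order $T^{1/p-1}$. If $\epsilon$ is fixed, the second term is of order $W^{2/p-3/2}\ge\min\{1,T^{2/p-3/2}\}$. Both are polynomially worse than $T^{-(2p-2)/(3p-2)}$.
\end{remark}

\section{Relationships with Adam and RMSProp}

\subsection{Adam}
Let $\hat v_t=v_t/A_t$. The normalized step of AdaUSM can be written as
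\begin{equation}\label{adamform}
\eta u_t=\frac{\eta}{\sqrt t}\cdot\frac{g_t}{\sqrt{\hat v_t}+\epsilon/\sqrt t}.
\end{equation}
As noted in \cite{shen}, for $a_t=\beta_2^{1-t}$ the vector $\hat v_t$ is the bias-corrected second moment of Adam \cite{kingma}. A constant offset in Adam therefore corresponds to $\epsilon$ of order $\sqrt T$, and $\beta_2=1-1/T$ corresponds to $W$ of order $T$. At this point Eq.~\eqref{rate} becomes $T^{1/p-1}+T^{3/p-5/2}$, which are the exponents found in \cite{jinzhou}. So the thresholds $4/3$ and $6/5$ are two values of one formula, and the offset accounts for their difference. Adam with $\beta_1>0$ averages before it normalizes, and our theorems do not cover it.

\subsection{RMSProp}
For $\mu=0$ and $a_t=\beta^{1-t}$, Eq.~\eqref{adamform} is exactly bias-corrected RMSProp with learning rate $\eta/\sqrt t$ and offset $\epsilon/\sqrt t$. Under finite variance, Corollary~\ref{cor-tuned} prescribes $\beta=1-1/\sqrt T$ and $\epsilon=\sqrt T$, and gives the rate $T^{-1/2}\log^5(T/\delta)$. The example in \cite{jincheng} that forces the factor $\delta^{-1/2}$ uses a memory as long as the run. The shorter memory, together with the offset, avoids this obstruction.

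\section{Conclusions}
We extended the convergence theory of AdaUSM to unbounded gradients and to every tail index $p\in(1,2]$, and found its worst-case rate for polynomial and exponential weights. The weights have a provable benefit: together with the offset, they give the rate and the confidence dependence of clipped SGD. We have not optimized the powers of the logarithms or the dependence on $d$. The lower bound treats $\eta$ as a constant, and the best rate requires knowledge of $p$.

\appendix[Detailed Proofs]
We first collect the lemmas, then prove Theorem~\ref{main} and its corollaries, and finally prove Theorem~\ref{exact}. Throughout, $P_t=v_{t-1}/\bar a_t$. This vector is known before $g_t$ is drawn, and
\begin{equation}\label{ubound}
u_t=\frac{g_t}{\epsilon+\sqrt{P_t+r_tg_t^2}},\qquad \norm{u_t}_\infty\le r_t^{-1/2}\le\min\{1,\sqrt{W/t}\}.
\end{equation}
We also write $\hat U=\sum_{t\le T}\E_t\norm{u_t}^2$ and $\hat Q=\sum_{t\le T}r_t\E_t\norm{u_t}^2$. Note that $d\ell\le U\le Q$.

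\subsection{Preliminary Lemmas}

\begin{lemma}\label{lem-weights}
For non-decreasing weights, $\bar a_t$ is non-decreasing, $1\le W_t\le t$, $W_{t+1}\le W_t+1$, $Q\ge T/W$, and
\begin{equation}\label{colsum}
r_i\sum_{t=i}^T\sqrt{\bar a_i/\bar a_t}\le3KT\qquad(i\le T).
\end{equation}
For standard weights, in addition, $W_t$ is non-decreasing, $K\le2$, $W_t\ge tW/(2T)$, and $Q\le4d\ell T/W$.
\end{lemma}
\begin{proof}
The first two claims follow from monotonicity, and $W_{t+1}=1+A_t/a_{t+1}\le1+W_t$. Since $A_{t-1}/A_t=1-\theta_t\le e^{-1/W}$, we have $\log A_T\ge(T-1)/W$, and hence $Q\ge T/W$.

Let $s=\min_{i\le t\le T}r_t\ge r_i/K$. For $t>i$,
\[
\frac{\bar a_{t-1}}{\bar a_t}=1-\frac{r_t-1}{t-1}\le1-\frac{s-1}T\le\Big(1-\frac{s-1}{2T}\Big)^2 .
\]
So the sum in Eq.~\eqref{colsum} is at most $\min\{T,2T/(s-1)\}\le3T/s$, which proves Eq.~\eqref{colsum}.

For $a_t=t^\alpha$, the number $W_t=\sum_{j=0}^{t-1}(1-j/t)^\alpha$ is non-decreasing in $t$. Comparison with an integral gives
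\[
\max\{1,t/(1+\alpha)\}\le W_t\le1+t/(1+\alpha).
\]
Thus $r_t$ lies between $\frac12\min\{t,1+\alpha\}$ and $\min\{t,1+\alpha\}$, and $K\le2$. If $1+\alpha\le T$, then $\log A_T\le(1+\alpha)\log T\le2\ell T/W$. Otherwise $W\le2$.

For $a_t=\beta^{1-t}$, the number $W_t=\sum_{j=0}^{t-1}\beta^j$ increases and $W_t/t$ decreases, so $K=1$. If $\beta\ge1/2$, then $\log A_T\le\log T+2(1-\beta)T\le3\ell T/W$. Otherwise $W\le2$.

In all cases $\min\{T,\log A_T\}\le3\ell T/W$, which bounds $Q$. Finally, $W=W_T$ and $r_t\le2r_T$ give $W_t\ge tW/(2T)$.
\end{proof}

We use two standard concentration inequalities.

\begin{lemma}\label{lem-conc}
Let $x,v,R>0$.

(a) If $X_t\in[0,R]$ is adapted, then $\sum_{t\le T}\E_tX_t\le2\sum_{t\le T}X_t+2Rx$ with probability at least $1-e^{-x}$.

(b) Let $M_n$ be a martingale with $M_0=0$, increments bounded by $R$ in absolute value, and predictable quadratic variation $\langle M\rangle_n$. The event that $\langle M\rangle_T\le v$ and $\max_{n\le T}M_n\ge\sqrt{2vx}+2Rx$ has probability at most $e^{-x}$.
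\end{lemma}
\begin{proof}
Since $e^{-y}\le1-y/2$ on $[0,1]$, the process $\exp(\sum_{t\le n}(\E_tX_t-2X_t)/(2R))$ is a supermartingale. Markov's inequality gives (a). Part (b) is Freedman's inequality \cite{freedman}, which bounds the probability of reaching the level $a$ with variation at most $v$ by $\exp(-a^2/(2v+2Ra))$.
\end{proof}

Momentum is removed with the usual auxiliary sequence; see \cite{yan,hong}.

\begin{lemma}\label{lem-momentum}
Let $\kappa=\frac{\mu}{1-\mu}-\lambda\mu\in[0,\frac\mu{1-\mu}]$ and $z_t=x_t+\kappa m_{t-1}$. Then $z_1=x_1$, $z_{t+1}=z_t-\gamma u_t$, and $\norm{m_t}_\infty\le\gamma$. For $0\le n\le T$ we have $\sum_{t\le n}\norm{m_t}^2\le\gamma^2\sum_{t\le n}\norm{u_t}^2$ and
\begin{equation}\label{descent}
\frac{\norm{h_{n+1}}^2}{4L\gamma}+\sum_{t\le n}\langle h_t,u_t\rangle\le\frac\Delta\gamma+\frac{2L\gamma}{1-\mu}\sum_{t\le n}\norm{u_t}^2 .
\end{equation}
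\end{lemma}
\begin{proof}
We have $z_{t+1}-z_t=m_t+\frac\mu{1-\mu}(m_t-m_{t-1})=-\gamma u_t$. The bounds on $m_t=-\eta\sum_{i\le t}\mu^{t-i}u_i$ follow from Eq.~\eqref{ubound} and Young's convolution inequality. By smoothness,
\[
f(z_{t+1})\le f(z_t)-\gamma\langle h_t,u_t\rangle+L\gamma\kappa\norm{m_{t-1}}\norm{u_t}+\tfrac12L\gamma^2\norm{u_t}^2 .
\]
Sum over $t\le n$, apply the Cauchy--Schwarz inequality, and use $\kappa+\frac12\le\frac1{1-\mu}$. This gives
\[
f(z_{n+1})-f^*+\gamma\sum_{t\le n}\langle h_t,u_t\rangle\le\Delta+\frac{L\gamma^2}{1-\mu}\sum_{t\le n}\norm{u_t}^2 .
\]
Next, $\norm{\nabla f}^2\le2L(f-f^*)$, $\norm{m_n}^2\le\frac{\eta^2}{1-\mu}\sum_{t\le n}\norm{u_t}^2$, and $\kappa\eta\le\gamma$. Hence
\[
\norm{h_{n+1}}^2\le2\norm{\nabla f(z_{n+1})}^2+2L^2\kappa^2\norm{m_n}^2\le4L\big(f(z_{n+1})-f^*\big)+\frac{2L^2\gamma^2}{1-\mu}\sum_{t\le n}\norm{u_t}^2 .
\]
The last two displays imply Eq.~\eqref{descent}.
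\end{proof}

In \cite{shen}, the sum $\sum\norm{u_t}^2$ is bounded by $\sum r_t\norm{u_t}^2$. The next lemma shows that the former is polylogarithmic however fast the weights grow.

\begin{lemma}\label{lem-energy}
Let $\Phi=\log(1+T\max_{t\le T}\norm{g_t}^2/\epsilon^2)$. Then $\E\Phi\le3\ell$, $\mathbb P(\Phi>8\ell)\le\delta/8$, and
\[
\sum_{t\le T}r_t\norm{u_t}^2\le(1+\Phi/\ell)\,Q,\qquad\sum_{t\le T}\norm{u_t}^2\le(1+\Phi/\ell)\,U .
\]
\end{lemma}
\begin{proof}
For $t\le T$, both $\norm{z_t-x_1}$ and $\kappa\norm{m_{t-1}}$ are at most $\gamma\sqrt d\,T$. So $\norm{h_t}\le\sqrt{2L\Delta}+2L\gamma\sqrt d\,T$ and $\E\max_t\norm{g_t}\le2T\Gamma$. It follows that
\[
\E e^{\Phi/2}\le1+2T^{3/2}\Gamma/\epsilon\le(\delta e^\ell)^{3/2}.
\]
The claims on $\Phi$ follow from the inequalities of Jensen and Markov, since $\ell\ge1$.

Now fix a coordinate and drop its index. We have $\hat v_t=(1-\theta_t)\hat v_{t-1}+\theta_tg_t^2$ with $\hat v_0=0$. Let $\phi_t=\log(1+T\hat v_t/\epsilon^2)\in[0,\Phi]$. Then
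\begin{equation}\label{onestep}
r_tu_t^2\le\frac{\theta_tg_t^2}{\epsilon^2/T+\hat v_t}\le1-(1-\theta_t)e^{\phi_{t-1}-\phi_t}.
\end{equation}
We apply $1-e^{-y}\le y$ in two ways. First, for $t\ge2$ the right side of Eq.~\eqref{onestep} is at most $\phi_t-\phi_{t-1}+\log(A_t/A_{t-1})$. Since also $r_tu_t^2\le1$,
\[
\sum_tu_t^2\le\sum_tr_tu_t^2\le1+\Phi+\min\{T,\log A_T\}\le(1+\Phi/\ell)\,Q/d .
\]
Second, the right side of Eq.~\eqref{onestep} is at most $\theta_t+(1-\theta_t)(\phi_t-\phi_{t-1})$. Dividing by $r_t$ gives
\[
u_t^2\le\frac1t+c_t(\phi_t-\phi_{t-1}),\qquad c_t=\frac{W_t-1}t\ge0 .
\]
Here $c_1=0$, and $c_{t+1}-c_t\le1/(t+1)$ by Lemma~\ref{lem-weights}. Summation by parts yields
\[
\sum_{t=1}^Tc_t(\phi_t-\phi_{t-1})=\sum_{t=1}^{T-1}(c_{t+1}-c_t)(\Phi-\phi_t)-c_T(\Phi-\phi_T)\le\Phi\log T .
\]
Thus $\sum_tu_t^2\le(1+\Phi)(1+\log T)\le(1+\Phi/\ell)\ell^2$. It remains to sum over the coordinates.
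\end{proof}

To control the bias of $u_t$ we use a predictable denominator, as in \cite{ward}, with a free shift $\rho$, an idea of Liu \cite{liu}. Set $\rho=S/\sqrt U$ if $\epsilon<S/\sqrt U$, and $\rho=0$ otherwise. Define
\[
b_t=\epsilon+\rho+\sqrt{P_t+r_th_t^2},\qquad D_t=\sum_{k=1}^d\frac{h_{t,k}^2}{b_{t,k}},\qquad \nu_t=b_t\,\E_tu_t-h_t,\qquad J_t=\frac{\norm{\nu_t}^2}{\epsilon+\rho}.
\]

\begin{lemma}\label{lem-bias}
We have $\rho\le2\cB$, and
\[
\langle h_t,\E_tu_t\rangle\ge\frac{D_t-J_t}2,\qquad\norm{\E_tu_t}^2\le\frac{2(D_t+J_t)}\epsilon,\qquad\sum_{t\le T}J_t\le2\cD\Big(1+\frac{\hat U}U+\frac{\hat Q}Q\Big).
\]
\end{lemma}
\begin{proof}
Write $S/\sqrt U=\sigma(T/Q)^{1/p-1/2}\sqrt{Q/U}$. Since $T/Q\le W$ and $Q/U\le(\ell+T)/\ell\le2T$, we get $\rho\le2\cB$. The next two claims follow from $\E_tu_t=(h_t+\nu_t)/b_t$ and $b_{t,k}\ge\epsilon+\rho$.

Let $B_t=\epsilon+\sqrt{P_t+r_tg_t^2}$. Then $B_tu_t=g_t$, so (\textbf{A1}) gives $\nu_t=\E_t[(b_t-B_t)u_t]$. In each coordinate, $|b_t-B_t|\le\rho+\sqrt{r_t}\,|\xi_t|$. The variable $\sqrt{r_t}\norm{u_t}_\infty$ is at most $1$, and the exponent conjugate to $p$ is at least $2$. So H\"older's inequality gives
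\[
\norm{\nu_t}\le\rho\,\E_t\norm{u_t}+\E_t\big[\norm{\xi_t}\sqrt{r_t}\norm{u_t}_\infty\big]\le\rho\big(\E_t\norm{u_t}^2\big)^{1/2}+\sigma\big(r_t\E_t\norm{u_t}^2\big)^{1-1/p}.
\]
Square, sum over $t$, and use the concavity of $y\mapsto y^{2-2/p}$:
\[
\sum_tJ_t\le2\rho U\cdot\frac{\hat U}U+\frac{2S^2}{\epsilon+\rho}\Big(\frac{\hat Q}Q\Big)^{2-2/p}.
\]
By the choice of $\rho$, both $\rho U$ and $S^2/(\epsilon+\rho)$ are at most $\min\{S\sqrt U,S^2/\epsilon\}\le\cD$. Finally, $y^{2-2/p}\le1+y$.
\end{proof}

The following lemma is what replaces clipping. It concerns the noise part of the denominator,
\[
w_t=\Big(\sum_{i\le t}a_i\norm{\xi_i}^2/\bar a_t\Big)^{1/2}.
\]
Each $w_t$ may be heavy-tailed, but the \emph{number of times} at which it is large has an exponential tail. The proof is a drift argument of Foster--Lyapunov type.

\begin{lemma}\label{lem-forget}
For $t\le T$ we have $\E w_t^p\le2\cB^p$. For every interval $I\subseteq\{1,\dots,T\}$ and every $\delta'\in(0,1)$, with probability at least $1-\delta'$,
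\[
\#\{t\in I:\ w_t>48\cB\}\le|I|/8+3W\log(2/\delta').
\]
\end{lemma}
\begin{proof}
Let $Y_0=0$ and $Y_t=w_t^2/t=(1-\theta_t)Y_{t-1}+\theta_t\norm{\xi_t}^2$. Put $Z_t=Y_t^{p/2}/(\sigma^pW^{1-p/2})$, so that $w_t^p\le\cB^pZ_t$. The map $y\mapsto y^{p/2}$ is subadditive, $(1-\theta_t)^{p/2}\le1-\theta_t/2$, and $\theta_t^{p/2}\le\theta_tW^{1-p/2}$. Therefore
\begin{equation}\label{drift}
\E_tZ_t\le(1-\theta_t/2)Z_{t-1}+\theta_t .
\end{equation}
By induction $\E Z_t\le2$, which is the first claim.

Within this proof set $Z_{T+1}=0$, $\theta_{T+1}=1$ and $\omega_{T+1}=0$. Define $\omega_t=1/W+(1-\theta_{t+1}/2)\,\omega_{t+1}$ for $t\le T$. Since $\theta_{t+1}\ge1/W$, backward induction gives $0\le\omega_t\le2$. Let $\Psi_t=48+\omega_tZ_t$. If $Z_t>48$, then $Z_t\ge\Psi_t/3$. So Eq.~\eqref{drift} implies
\[
\E_{t+1}\Psi_{t+1}\le\Psi_t-\frac{Z_t}W+\omega_{t+1}\theta_{t+1}\le\Psi_t\exp\Big(-\frac{\mathbf 1\{Z_t>48\}}{3W}+\frac{\omega_{t+1}\theta_{t+1}}{48}\Big).
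\]
The deterministic terms $\omega_{t+1}\theta_{t+1}=2(1/W+\omega_{t+1}-\omega_t)$ sum over $t\in I$ to at most $2|I|/W+4$. Let $N=\#\{t\in I:Z_t>48\}$. Iterate the last display over $I$, and use $\Psi_t\ge48$ and $\E\Psi_t\le52$:
\[
\E e^{N/(3W)}\le\tfrac{52}{48}\,e^{|I|/(24W)+1/12}\le2e^{|I|/(24W)} .
\]
Markov's inequality completes the proof, because $w_t>48\cB$ implies $Z_t>48$.
\end{proof}

The last preliminary lemma converts $D_t$ into $\norm{h_t}^2$. It adapts the self-bounding argument for unweighted AdaGrad (see \cite{wang,hong}) to denominators that can decrease.

\begin{lemma}\label{lem-convert}
Let $y_t=(\sum_{i\le t}a_i\norm{h_i}^2/\bar a_t)^{1/2}$ and $\bar b_t=3\cB+w_t+y_t$. Then $\norm{h_t}^2\le\bar b_tD_t$. Moreover, $\bar b_t\le6\cB+2w_t+e_t$, where $e_t\ge0$ and $\sum_{t\le T}e_t\le3KT\sum_{t\le T}D_t$.
\end{lemma}
\begin{proof}
Minkowski's inequality and $\epsilon+\rho\le3\cB$ give $b_{t,k}\le\bar b_t$ for every $k$. This proves the first claim. The sequence $\sqrt{\bar a_t}\,\bar b_t$ is non-decreasing, so
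\[
y_t^2\le\sum_{i\le t}\frac{a_i}{\bar a_t}\,\bar b_iD_i\le\bar b_te_t,\qquad e_t:=\sum_{i\le t}r_i\sqrt{\bar a_i/\bar a_t}\;D_i .
\]
Hence $y_t\le(\bar b_t+e_t)/2$, which gives the bound on $\bar b_t$. The bound on $\sum_te_t$ follows from Eq.~\eqref{colsum}.
\end{proof}

\subsection{Proof of Theorem~\ref{main}}
The proof rests on the next estimate. Its second part follows the localization scheme of \cite{attia,hong,jinliang}.

\begin{lemma}\label{lem-key}
We have $\E\sum_{t\le T}D_t\lesssim\cD$ and $\max_{t\le T}\E\norm{h_t}^2\lesssim L\gamma\cD$. Moreover, on an event $\mathcal E$ of probability at least $1-\delta/2$,
\[
\sum_{t\le T}\norm{u_t}^2+\hat U\lesssim U,\qquad\sum_{t\le T}(D_t+J_t)\lesssim\ell\cD,\qquad\max_{t\le T}\norm{h_t}^2\lesssim L\gamma\ell\cD .
\]
\end{lemma}
\begin{proof}
Let $M_n=\sum_{t\le n}\langle h_t,\E_tu_t-u_t\rangle$. This is a martingale, since $h_t$ and $u_t$ are bounded for $t\le T$. By Lemmas~\ref{lem-momentum} and \ref{lem-bias}, for $0\le n\le T$,
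\begin{equation}\label{master}
\frac{\norm{h_{n+1}}^2}{4L\gamma}+\frac12\sum_{t\le n}D_t\le F+M_n,\qquad F:=\frac\Delta\gamma+\frac{2L\gamma}{1-\mu}\sum_{t\le T}\norm{u_t}^2+\frac12\sum_{t\le T}J_t .
\end{equation}
Lemma~\ref{lem-energy} gives $\E\hat U=\E\sum_t\norm{u_t}^2\le4U$ and $\E\hat Q\le4Q$. So $\E F\lesssim\cD$ by Lemma~\ref{lem-bias}, and both bounds in expectation follow.

Next apply Lemma~\ref{lem-energy}, and apply Lemma~\ref{lem-conc}(a) with $R=d$ to $\norm{u_t}^2$ and to $r_t\norm{u_t}^2$. With probability at least $1-3\delta/8$ we obtain $\sum_t\norm{u_t}^2+\hat U\lesssim U$ and $\hat Q\lesssim Q$. In that case $\sum_tJ_t\le2F\lesssim\cD$.

Let $G^2=8C_0L\gamma\ell\cD$, with an absolute constant $C_0$ to be chosen, and let
\[
M'_n=\sum_{t\le n}\mathbf 1\{\norm{h_t}\le G\}\,\langle h_t,\E_tu_t-u_t\rangle .
\]
Its increments are bounded by $2G\sqrt d$, and $\langle M'\rangle_T\le G^2\hat U$. By Lemma~\ref{lem-conc}(b) and $d\ell\le U$, after removing a further event of probability at most $\delta/8$,
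\[
\max_nM'_n\le CG\sqrt{U\ell}\le\frac{G^2}{8L\gamma}+2C^2L\gamma U\ell .
\]
Here $C$ is absolute and does not depend on $C_0$. Call the remaining event $\mathcal E$. Choose $C_0$ so that $F+2C^2L\gamma U\ell\le C_0\ell\cD$ on $\mathcal E$. Then $F+M'_n\le G^2/(4L\gamma)$ on $\mathcal E$ for all $n$.

If $\norm{h_t}\le G$ for all $t\le n$, then $M_n=M'_n$, and Eq.~\eqref{master} gives $\norm{h_{n+1}}\le G$. By induction from $n=0$, all the gradients are bounded by $G$ on $\mathcal E$. Eq.~\eqref{master} with $n=T$ now gives $\sum_tD_t\le4C_0\ell\cD$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
(i) The bound on $\bar G$ is in Lemma~\ref{lem-key}, which also gives $\E D_\tau\lesssim\cD/T$. Since $\norm{h_\tau}^2\le\bar b_\tau D_\tau$, H\"older's inequality yields
\[
\big(\E\norm{h_\tau}\big)^2\le\E D_\tau\cdot\E\bar b_\tau,\qquad\Big(\E\norm{h_\tau}^{\frac{2p}{p+1}}\Big)^{\frac{p+1}p}\le\E D_\tau\cdot\big(\E\bar b_\tau^{\,p}\big)^{1/p}.
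\]
Lemmas~\ref{lem-forget}--\ref{lem-key} give $\E\bar b_\tau\lesssim\cB+K\cD$. Since $\E y_t^2\le T\bar G^2$, we also have $(\E\bar b_\tau^{\,p})^{1/p}\lesssim\cB+\bar G\sqrt T$.

(ii) We work on $\mathcal E$. Let $n=\lceil8W\log(8T/\delta)\rceil\lesssim W\ell$ and $\Theta=L\gamma n/(1-\mu)$. Since $\Theta\le\epsilon+\Theta^2/\epsilon$, it suffices to show
\begin{equation}\label{goal}
\sum_{t\le T}\norm{h_t}^2\lesssim\ell\cD\Big[\cB+\sqrt{L\gamma\ell\cD T}+\Theta+\Theta^2/\epsilon\Big].
\end{equation}
If $n>T$, this follows from $\norm{h_t}^2\lesssim L\gamma\ell\cD$. Otherwise, split $\{1,\dots,T\}$ into consecutive intervals $I$ with $n\le|I|<2n$.

\emph{Step 1: good times.} Call $t$ good if $w_t\le48\cB$. By Lemma~\ref{lem-forget} with $\delta'=\delta/(4T)$, outside an event of probability $\delta/4$, at least half of every interval is good. We have $y_t\le\sqrt T\max_i\norm{h_i}$, so Lemmas~\ref{lem-convert} and \ref{lem-key} give
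\begin{equation}\label{good}
\sum_{t\text{ good}}\norm{h_t}^2\lesssim\ell\cD\big(\cB+\sqrt{L\gamma\ell\cD T}\big).
\end{equation}
Let $o_I=\max_{s,t\in I}\norm{x_s-x_t}$. For $s,t\in I$ we have $\norm{h_t}^2\le2\norm{h_s}^2+2L^2o_I^2$. Average over the good $s\in I$, and then sum over $t$ and $I$:
\begin{equation}\label{transfer}
\sum_{t\le T}\norm{h_t}^2\le4\sum_{t\text{ good}}\norm{h_t}^2+4L^2n\sum_Io_I^2 .
\end{equation}

\emph{Step 2: oscillations.} Let $N_{I,k}=\max_{s\in I}|\sum_{t\in I,\,t\le s}(u_{t,k}-\E_tu_{t,k})|$. By Lemma~\ref{lem-momentum},
\begin{equation}\label{osc}
o_I^2\lesssim\kappa^2\sum_{t\in I}\norm{m_{t-1}}^2+\gamma^2n\sum_{t\in I}\norm{\E_tu_t}^2+\gamma^2\sum_kN_{I,k}^2 .
\end{equation}
Summed over $I$, the first term is $\lesssim\gamma^2U/(1-\mu)^2$ by Lemmas~\ref{lem-momentum} and \ref{lem-key}. The second is $\lesssim\gamma^2n\ell\cD/\epsilon$ by Lemmas~\ref{lem-bias} and \ref{lem-key}.

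For the third term, let $c_I=\max_{t\in I}r_t^{-1/2}$. The martingale that defines $N_{I,k}$ has increments bounded by $2c_I$. Its variation is at most $\hat U_{I,k}:=\sum_{t\in I}\E_tu_{t,k}^2\le Tc_I^2$. Apply Lemma~\ref{lem-conc}(b) with $x=\log(8dT^2/\delta)\lesssim\ell$, for both signs, all $I$ and $k$, and all $v=jc_I^2$ with $j=1,\dots,T$. Outside an event of probability $\delta/4$, we obtain
\[
N_{I,k}^2\lesssim\ell\,\hat U_{I,k}+\ell^2c_I^2\qquad\text{for all }I,k .
\]
By Eq.~\eqref{ubound}, $\sum_Ic_I^2\le1+\sum_{j=1}^TW/(jn)\le2$. Hence $\sum_{I,k}N_{I,k}^2\lesssim\ell\hat U+d\ell^2\lesssim\ell U$.

Insert the three estimates into Eq.~\eqref{osc}, and use $L\gamma U/(1-\mu)\le\cD$. This gives $L^2n\sum_Io_I^2\lesssim\ell\cD(\Theta+\Theta^2/\epsilon)$. Together with Eqs.~\eqref{good} and \eqref{transfer}, this proves Eq.~\eqref{goal} with probability at least $1-\delta$.

(iii) Apply Lemma~\ref{lem-forget} with $I=\{1,\dots,T\}$ and $\delta'=\delta/2$. Outside an event of probability $\delta/2$, at most $T/4$ indices have $w_t>48\cB$. At most $T/8$ indices have $D_t>\frac8T\sum_iD_i$. By Lemma~\ref{lem-convert}, at most $T/8$ indices have $e_t>24K\sum_iD_i$. On $\mathcal E$, each of the remaining indices satisfies $\norm{h_t}^2\le\bar b_tD_t\lesssim(\cB+K\ell\cD)\,\ell\cD/T$.
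\end{proof}

\subsection{Proofs of Corollaries~\ref{cor-old}--\ref{cor-median}}
In Corollary~\ref{cor-old} we have $p=2$, $\bar G\le\sigma$, $\cB=\cO(\sqrt T)$ and $S=\sigma\sqrt Q$. Thus $\cD=\cO(\sqrt{QU})$. Since $A_T\ge T$, we have $Q=\cO(\log A_T)$ and $U=\cO(\min\{\log A_T,\log^2T\})$. The second bound in Theorem~\ref{main}(i) gives the claim.

The other corollaries use standard weights. Put
\[
\Pi=\min\big\{\sqrt T\,W^{\frac1p-1},\ TW^{\frac2p-2}/\epsilon\big\},\qquad\text{so that}\qquad\cR=\bar\epsilon\,(1+\Pi)/T .
\]
Suppose that $\epsilon\ge1/T$ or that $\epsilon$ is fixed. Then $\ell=\cO(\log(T/\delta))$. Lemma~\ref{lem-weights} gives $S=\cO(\sqrt{\ell T}\,W^{1/p-1})$, and therefore
\begin{equation}\label{standard}
\cD=\cO\big(\ell^2(1+\Pi)\big),\qquad\cB=\cO(\epsilon+\bar\epsilon),\qquad1+\Pi\le2\bar\epsilon,\qquad K\le2 .
\end{equation}

In Corollary~\ref{cor-tuned} we have $\epsilon/2\le W\le2\epsilon$ and $T=\epsilon^{3-2/p}\le\epsilon^2$. So $\Pi=\cO(1)$, $\bar\epsilon=\cO(\epsilon)$ and $\cD=\cO(\ell^2)$. The bracket in Theorem~\ref{main}(ii) is then $\cO(\ell^2\epsilon)$, and the whole bound is $\cO(\ell^5\epsilon/T)$. The algorithm does not depend on $\delta$, so integrating over $\delta\in(0,1)$ bounds the expectation.

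In Corollary~\ref{cor-median} we have $T/(1+\alpha)\le W\le2T/(1+\alpha)$, so Theorem~\ref{main}(iii) applies. By Eq.~\eqref{standard}, its bound is $\cO(\ell^6\bar\epsilon(1+\Pi)/T)$. It remains to note that $\bar\epsilon\le T^{1/p}$ and $\Pi\le\sqrt{1+\alpha}\,T^{1/p-1/2}$. \qed

\subsection{Proof of Theorem~\ref{exact}}
Part (i) follows from Theorem~\ref{main}(i) and Eq.~\eqref{standard}.

Part (ii) combines two mechanisms that Jin \textit{et al.} \cite{jinzhou} used for Adam with memory of order $T$; see also \cite{jiang}. Skewed noise drives the iterate uphill, and symmetric shocks slow its descent. We run them simultaneously in two coordinates and calibrate them to the memory and the offset.

It suffices to take $d=2$ and $x_1=0$. Let $\Lambda=\log T$ and $\varsigma=\sigma/2$. All limits below are taken as $T\to\infty$, uniformly in the weights and in $\epsilon$. The constants $c,C>0$ depend only on the fixed parameters.

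\emph{Step 1: the objective.} Define
\begin{gather*}
q=\frac1{W\Lambda^2},\qquad\zeta=\frac{\varsigma}{4}\,q^{1-1/p},\qquad\upsilon=\frac{\zeta}{\epsilon+\zeta\sqrt{2T}},\qquad X=\frac{\gamma\upsilon T}8,\\
H=\max\Big\{\Delta,\frac{\zeta X}4\Big\},\qquad G^2=\min\Big\{\frac{\varsigma^2}4,\frac{H\bar\epsilon}{T\Lambda^3}\Big\}.
\end{gather*}
We have $\zeta\to0$ and $\zeta\ge cW^{1/p-1}/\Lambda$. The latter gives $\zeta X\ge c\,\Pi/\Lambda^2$, and so
\begin{equation}\label{Gsize}
G^2\ge c\min\{1,\cR/\Lambda^5\}.
\end{equation}
Since $\bar\epsilon\le T$, we also have $G^2/H\le\Lambda^{-3}$ and $G/H\le\Delta^{-1/2}\Lambda^{-3/2}$.

Fix a smooth $\chi_0:\mathbb R\to[0,1]$ with $|\chi_0'|\le2$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Let $\chi=\chi_0$ if $\zeta X/4\ge\Delta$, and $\chi\equiv1$ otherwise. Set
\[
f\big(x^{(1)},x^{(2)}\big)=H\,\chi\big(x^{(1)}/X\big)\,\big(1+\sin(Gx^{(2)}/H)\big).
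\]
In both cases $f^*=0$, $f(0)\le\Delta$, $|\partial_1f|\le\zeta$ and $|\partial_2f|\le G$. If $\chi=\chi_0$, then $X\ge4\Delta/\zeta\to\infty$ and $H/X^2=\zeta/(4X)\to0$. The Hessian has norm at most $C(H/X^2+G^2/H)$ in this case, and at most $G^2/H$ in the other. So $f$ is $L$-smooth for large $T$.

\emph{Step 2: the oracle.} Let $\iota_t$ be independent Bernoulli variables with mean $q$, and set
\[
g_{t,1}=-\zeta+(h_{t,1}+\zeta)\,\iota_t/q .
\]
Then $\xi_{t,1}=(h_{t,1}+\zeta)(\iota_t/q-1)$ is centered, and $\E_t|\xi_{t,1}|^p\le(2\zeta)^p\cdot2q^{1-p}\le\varsigma^p$.

Let $q_t=\min\{1,\Lambda^2/W_t\}$ and $s_t=\varsigma q_t^{-1/p}$. Independently of $\iota_t$ and of the past, let $\xi_{t,2}$ take each of the values $\pm s_t$ with probability $q_t/2$, and the value $0$ otherwise. Then (\textbf{A1}) holds, and $\E_t\norm{\xi_t}^p\le2\varsigma^p\le\sigma^p$.

\emph{Step 3: the first coordinate climbs.} This step is needed only when $\chi=\chi_0$. Let $n=\lceil2W\log(2/q)\rceil\le CW\Lambda$. Call $t$ calm if $\iota_i=0$ for all $i\ge1$ with $t-n<i\le t$. We always have $|g_{i,1}|\le2\zeta/q$, so at a calm time
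\[
v_{t,1}/\bar a_t\le t\big(\zeta^2+(2\zeta/q)^2e^{-n/W}\big)\le2T\zeta^2,\qquad\text{and hence}\qquad-u_{t,1}\ge\upsilon .
\]
The expected number of times that are not calm is at most $Tnq=o(T)$.

Next, $u_{t,1}>0$ only if $\iota_t=1$. By Eq.~\eqref{ubound}, $\E\sum_t\max\{u_{t,1},0\}\le2q\sqrt{WT}$. Since $\epsilon\le\bar\epsilon$,
\[
\frac{q\sqrt{WT}}{\upsilon T}=\frac{q\epsilon}\zeta\sqrt{\frac WT}+q\sqrt{2W}\le\frac4\varsigma(qW)^{1/p}+q\sqrt{2W}\to0 .
\]
By Markov's inequality, with probability $1-o(1)$ at most $T/8$ times are not calm, and $\sum_t\max\{u_{t,1},0\}\le\upsilon T/16$. Then, for all $t\in[T/2,T]$,
\[
z_{t,1}=-\gamma\sum_{i<t}u_{i,1}\ge\gamma\upsilon\Big(\frac T2-1-\frac T8-\frac T{16}\Big)\ge2X .
\]
Thus $x_{t,1}\ge2X-\kappa\gamma\ge X$, and $\chi(x_{t,1}/X)=1$ for these $t$.

\emph{Step 4: the second coordinate moves little.} Write $u_{t,2}=\psi_t(g_{t,2})$, where $\psi_t(g)=g/(\epsilon+\sqrt{P_{t,2}+r_tg^2})$. This function is odd, and $0\le\psi_t'(g)\le1/(\epsilon+\sqrt{P_{t,2}+r_tg^2})$. We claim that with probability $1-o(1)$,
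\begin{equation}\label{slow}
|\E_tu_{t,2}|\le\frac{4G}{\sqrt{r_t}\,s_t}\qquad\text{for all }t\le T .
\end{equation}

If $q_t=1$, then $s_t=\varsigma$ and $\E_tu_{t,2}=\frac12[\psi_t(\varsigma+h_{t,2})-\psi_t(\varsigma-h_{t,2})]$. As $|h_{t,2}|\le G\le\varsigma/2$, the mean value theorem gives Eq.~\eqref{slow}.

If $q_t<1$, then $W_t>\Lambda^2\ge4$. Consider the $\lfloor W_t/2\rfloor$ indices $i$ just before $t$. By Lemma~\ref{lem-weights} they satisfy $W_t/2\le W_i\le W_t$. Consequently $q_i\ge q_t$, $s_i\ge s_t/2$, and
\[
\frac{a_i}{\bar a_t}=\frac t{W_i}\prod_{j=i+1}^t(1-\theta_j)\ge r_t\,(1-2/W_t)^{W_t/2}\ge\frac{r_t}4 .
\]
Given the past, each such $i$ has $|g_{i,2}|\ge s_i$ with probability at least $q_t/2$. The probability that none of them does is at most $e^{-q_tW_t/8}=e^{-\Lambda^2/8}$. If one of them does, then $\sqrt{P_{t,2}}\ge\sqrt{r_t}\,s_t/4$. By symmetry $\E_t\psi_t(\xi_{t,2})=0$, and so $|\E_tu_{t,2}|\le G/\sqrt{P_{t,2}}$. A union bound over $t$ proves Eq.~\eqref{slow}.

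Using $W_t\ge tW/(2T)$, we find
\[
\sqrt{r_t}\,s_t\ge\varsigma\Lambda^{-2}\sqrt t\,W_t^{\frac1p-\frac12}\ge\tfrac12\varsigma\Lambda^{-2}\,\bar\epsilon\,(t/T)^{1/p}.
\]
Since $p>1$, Eq.~\eqref{slow} therefore implies
\[
\frac GH\sum_{t\le T}|\E_tu_{t,2}|\le\frac{C\Lambda^2G^2T}{H\bar\epsilon}\le\frac C\Lambda .
\]
For the martingale part, apply Doob's inequality and Lemma~\ref{lem-energy} with $\delta=1$. Here $\ell\le C\Lambda$ because $\epsilon\ge1/T$. This gives
\[
\frac{G^2}{H^2}\,\E\max_{s\le T}\Big|\sum_{t\le s}(u_{t,2}-\E_tu_{t,2})\Big|^2\le\frac{CG^2\Lambda^2}{H^2}\le\frac C\Lambda .
\]
Finally, $|x_{t,2}-z_{t,2}|\le\kappa\gamma$ and $G/H\to0$. So with probability $1-o(1)$ we have $|Gx_{t,2}/H|\le1$ for all $t\le T$.

\emph{Step 5: conclusion.} For large $T$, the events of Steps 3 and 4 hold together with probability at least $1/2$. On them, $\partial_2f(x_t)\ge G\cos1\ge G/2$ for all $t\in[T/2,T]$. By Eq.~\eqref{Gsize}, this is the first claim of (ii). The second follows because $\tau\ge T/2$ with probability at least $1/2$. \qed

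\begin{remark}
The oracle above depends on $t$ through $q_t$, which (\textbf{A1})--(\textbf{A2}) and the assumptions of \cite{liu} permit. For $d\ge3$ it can be made to depend on the query point alone. Carry out the construction with $\Delta/2$, and add a small multiple of $-\arctan x^{(3)}$ with noiseless derivative. Since $x_{t+1}-x_t=(1+\lambda\mu-\lambda)m_t-\lambda\eta u_t$, the sequence $x_{t,3}$ is deterministic and strictly increasing. So $t$ can be read off from $x_t$.
\end{remark}

\end{document}
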